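\documentclass[jmp,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Random Plane Waves in High Dimensions: Infinite Replica Symmetry Breaking and a Gapless Hessian at Every Confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ground state of the landscape in $\mathbb{R}^N$ formed by $M\approx\alpha N$ plane waves, with Gaussian wavevectors and amplitudes, in a parabolic well of curvature $\mu$. For every $\alpha,\mu>0$ we prove two results, with $N\to\infty$ along subsequences. First, the near-ground states contain ultrametric trees with arbitrarily many levels, so replica symmetry is broken infinitely many times at zero temperature. Second, the limiting spectral measure $\rho$ of the Hessian at the ground state has no gap. More precisely, either $\int\lambda^{-2}d\rho=\infty$, or $\rho([0,\lambda])\sim A\lambda^{5/2}$ as $\lambda\to0$, which is the integrated form of the $\omega^4$ law of glasses. We show that the quartic law holds whenever $\alpha<c\max(1,\mu^2)$, for an absolute constant $c>0$. The proofs combine the log-concavity of the landscape seen from its ground state with a cavity computation and a restricted isometry property of sign-indefinite Marchenko--Pastur matrices.
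\end{abstract}

\maketitle

\section{Introduction}

Random functions of many variables are basic models of glasses. The standard example is a parabolic well of curvature $\mu$ plus a stationary isotropic Gaussian field. Its mean number of stationary points is exponential in the dimension only below a critical curvature \cite{F04}. Above that curvature the landscape is trivial, and the Hessian at the minimum has a semicircular spectrum separated from zero \cite{FLD18,XZ22}.

Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov \cite{LBF22} replaced the Gaussian field by a superposition of plane waves:
\begin{equation}\label{model}
\mathcal V(x)=\frac\mu2|x|^2+\sum_{a=1}^M\left[u_1^{(a)}\cos(k_a\cdot x)+u_2^{(a)}\sin(k_a\cdot x)\right],\qquad x\in\mathbb R^N .
\end{equation}
The $u_{1,2}^{(a)}$ are standard normal, the wavevectors $k_a$ have law $N(0,I/N)$, all are independent, and $M/N\to\alpha\in(0,\infty)$. The Hessian has the form $\mu I-KTK^T$, where $K$ has columns $k_a$ and $T$ is diagonal and sign-indefinite. Under a self-averaging hypothesis they found a positive annealed complexity for every $\mu$. This led them to suggest that replica symmetry is broken at zero temperature for every $\mu$. A Parisi functional for the model was then derived by the replica method in \cite{LF24}.

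Here we ask what kind of glass \eqref{model} is. There are two questions.
\begin{enumerate}
\item Is replica symmetry broken for every $\mu$, and with how many levels?
\item What are the soft modes of the ground state?
\end{enumerate}

The second question has a long history. In simulated glasses the density of non-phononic modes of frequency $\omega=\sqrt\lambda$ behaves as $\omega^4$ \cite{LDB16}, whereas the usual marginal mean-field models give $\omega^2$ \cite{FPUZ15}. The exponent $4$ is that of a single anharmonic oscillator near a cusp \cite{BGGS91,GC03}. Bouchbinder \emph{et al.} \cite{BLRUZ21} obtained it by replicas on the transition line of a mean-field model of coupled oscillators. The work closest to ours is that of Folena and Urbani \cite{FU21}; see also \cite{PLD26}. They argued, again by replicas, that double wells force infinitely many levels of replica symmetry breaking in that model. They obtained the quartic law just inside the glass phase by \emph{assuming} that the density of cavity fields is positive at the cusp. This is the delicate point, because the same density vanishes along the line of degenerate double wells that ends at the cusp.

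We prove that \eqref{model} has infinitely many levels and a gapless Hessian for all $\alpha$ and $\mu$. We also prove positivity at the cusp, and hence the quartic law, whenever the harmonic spin-glass susceptibility is finite. These arguments use no small parameter. For the Sherrington--Kirkpatrick model, infinitely many levels at zero temperature were deduced from the Parisi variational formula in \cite{ACZ20}. Such formulas have recently been obtained for perceptron models \cite{OAI26,CM26}. We do not use one.

Section~\ref{results} states the results. Section~\ref{palm} finds the law of the landscape seen from its ground state, and Section~\ref{cavity} describes a single wave by a Parisi diffusion. Section~\ref{rmt} contains the random matrix estimates. The theorems are proved in Sections~\ref{levels} and~\ref{edge}, and Section~\ref{conclusion} lists what remains open. Two appendices contain elementary estimates.

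\section{Main results}\label{results}

Fix $\alpha,\mu>0$. \emph{Every sequence of dimensions has a subsequence along which the following three theorems hold.} We do not prove that the limiting objects are independent of the subsequence. ``With high probability'' means with probability tending to one.

\subsection{Results on replica symmetry breaking}

Put $\tau(x,x')=|x-x'|^2/2N$.

\begin{theorem}\label{thm:rsb}
There is a nonrandom set $\cS\subset(0,\infty)$, accumulating at $0$, with the following property. Let $\tau_1>\dots>\tau_\ell$ belong to $\cS$, let $n\ge2$ and let $\delta>0$. With high probability there are points $x_{\mathbf i}$, $\mathbf i\in\{1,\dots,n\}^\ell$, such that
\[
\mathcal V(x_{\mathbf i})\le\min\mathcal V+\delta N,\qquad |\tau(x_{\mathbf i},x_{\mathbf j})-\tau_k|\le\delta
\]
whenever $k$ is the first position at which $\mathbf i$ and $\mathbf j$ differ.
\end{theorem}

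The distances do not depend on $\delta$. By contrast, in a uniformly convex landscape the set of such points shrinks to the minimiser, on the scale $\sqrt N$, as $\delta\to0$. The set $\cS$ will be the set of levels of a zero-temperature Parisi function.

\subsection{Results on the Hessian}

\begin{theorem}\label{thm:edge}
The empirical spectral measure of $\nabla^2\mathcal V$ at the global minimiser converges in probability to a nonrandom probability measure $\rho$ on $[0,\infty)$. Let $\chi_{\rm SG}=\int\lambda^{-2}\rho(d\lambda)$.
\begin{enumerate}
\item[(a)] If $\chi_{\rm SG}<\infty$, there is $A\in(0,\infty)$ such that $\rho([0,\lambda])\sim A\lambda^{5/2}$ as $\lambda\downarrow0$.
\item[(b)] If $\chi_{\rm SG}=\infty$, then $\limsup_{\lambda\downarrow0}\lambda^{-5/3}\rho([0,\lambda])>0$.
\end{enumerate}
In particular, $0$ belongs to the support of $\rho$ for all $\alpha,\mu>0$.
\end{theorem}

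In case (a) the fraction of modes of frequency below $\omega$ is asymptotic to $A\omega^5$.

\begin{theorem}\label{thm:range}
There is an absolute constant $c_*>0$ such that case (a) holds whenever $\alpha<c_*\max(1,\mu^2)$. Also, for each $\delta>0$ there is $\mu_\delta$ such that case (a) holds whenever $\mu\ge\mu_\delta$ and $\mu^2\ge(1+\delta)\alpha$.
\end{theorem}

The Gaussian field with the same covariance as \eqref{model} is trivial for $\mu^2>\alpha$. For large $\alpha$, almost all of that trivial phase is therefore replaced by a glass with the quartic law. We do not know whether case (b) ever occurs.

The main step of the proof compares two susceptibilities. One is the harmonic susceptibility $\int\lambda^{-1}d\rho$. The other, $\chi(\tau)$, includes all rearrangements up to distance $\tau$. Suppose two low states at distance $\tau$ differ substantially on a sparse set of waves. The cavity method says that these waves feel $\chi(\tau)$, while random matrix theory says that they feel the harmonic susceptibility. This comparison excludes finitely many levels. In case (a) it also gives $\chi(\tau)-\chi(0+)\le\tau^{0.35}$ for small $\tau$. Any exponent above $1/3$ implies that small rearrangements do not empty the cusp.

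\section{The landscape seen from its ground state}\label{palm}

From now on we work with $H=\mathcal V/\mu$, which only rescales the eigenvalues. The amplitude vectors $u_a\in\mathbb R^2$ then have law $\gamma=N(0,\mu^{-2}I)$; we also write $\gamma$ for its density. Constants $c,C>0$ may depend on $\alpha$, $\mu$ and the subsequence. They do not depend on $N$ or on the parameters $\beta,\tau,\epsilon,\eta$ introduced below.

Write the $a$th wave as $R_a\cos h_a(x)$, where $R_a=|u_a|$ and $h_a(x)$ is $k_a\cdot x$ plus a uniform phase. Set
\[
z_a(x)=(T_a,G_a)=R_a(\cos h_a(x),\sin h_a(x)).
\]
We regard $T$ as a diagonal matrix and $G$ as a vector. Then $\nabla H=x-KG$ and $\nabla^2H=\cH_z:=I-KTK^T$. With $s=K^Ty$, the remainder $H(x+y)-H(x)-y\cdot\nabla H(x)$ equals
\[
\mathcal E_z(y)=\tfrac12|y|^2+\sum_a\big[G_a(s_a-\sin s_a)-T_a(1-\cos s_a)\big].
\]
The event $\Omega=\{\|K\|\le C,\ \sum_aR_a^4\le CN,\ \max_aR_a\le\log N\}$ has high probability.

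\begin{lemma}\label{lem:palm}
For every fixed $K$, the minimiser $x^*$ of $H$ is almost surely unique, and $z(x^*)$ has law
\begin{equation}\label{Q}
Q_K(dz)=\det\cH_z\;\mathbf 1\{\mathcal E_z(y)\ge0\text{ for all }y\}\;\gamma^{\otimes M}(dz).
\end{equation}
If $Q_K(\cG)\ge1/2$, then $Q_K(\dist(z,\cG)>r)\le2e^{-\mu^2r^2/4}$.
\end{lemma}

\begin{proof}
The minimiser $x_f$ of $H(x)-f\cdot x$ is unique for almost every $f$, because the minimum is concave in $f$. The sum of the waves is a stationary field. Hence uniqueness holds almost surely for each $f$, and the law of $z(x_f)$ does not depend on $f$.

A point $x$ is such a minimiser exactly when $f=x-KG(x)$ and $\mathcal E_{z(x)}\ge0$. For a probability density $q$ on $\mathbb R^N$ and $F\ge0$, the area formula gives
\[
\int q(f)F(z(x_f))\,df=\int q(x-KG(x))\,F(z(x))\det\cH_{z(x)}\,\mathbf 1\{\mathcal E_{z(x)}\ge0\}\,dx .
\]
Take expectations. Since $z(x)$ has law $\gamma^{\otimes M}$ for each $x$, the factor $q$ integrates to one. This proves \eqref{Q}.

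The constraint in \eqref{Q} defines a convex set of $z$. On it $\cH_z\succeq0$, so $\det\cH_z$ is log-concave. Thus $Q_K$ is log-concave relative to a Gaussian measure, and the last claim is the standard concentration inequality for such measures \cite{Ledoux}.
\end{proof}

The invariance used here is the statistical tilt symmetry of pinned elastic systems. For related log-concavity results on Brownian motion with parabolic drift, see \cite{BW14,ZZ26}. We next show that all near-ground states resemble a typical ground state.

\begin{lemma}\label{lem:transfer}
For each $\delta>0$ there is $\sigma>0$ with the following property. If $Q_K(\cG)\ge1/2$, then with high probability, uniformly in $K$ and $\cG$, every $x$ with $H(x)<\min H+\sigma^2N$ satisfies $\dist(z(x),\cG)\le\delta\sqrt N$.
\end{lemma}

\begin{proof}
Choose measurably a point $x=x(u)$ with $H(x)<\min H+\sigma^2N$, taking a violating point if there is one. Let $u'$ be an independent copy of $u$, and put
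\[
\tilde u=\sqrt{1-\sigma^2}\,u+\sigma u',\qquad \hat u_a=\tilde u_a-\sigma^{3/2}(\cos k_a\cdot x,\ \sin k_a\cdot x).
\]
The minimum of $H$ is $\sqrt M$-Lipschitz in $u$, so it is concentrated. As $\tilde u$ has the law of $u$, with high probability $H_{\tilde u}(x)\le\min H_{\tilde u}+C\sigma^2N$. A minimiser $\hat x$ of $H_{\hat u}$ then satisfies
\[
\sum_a\big(1-\cos k_a\cdot(\hat x-x)\big)\le C\sigma^{1/2}N .
\]
By the Cauchy--Schwarz inequality, $|z_{\hat u}(\hat x)-z_u(x)|\le C\sigma^{1/8}\sqrt N$ with high probability.

Given $u$, passing from $\tilde u$ to $\hat u$ shifts $u'$ by a vector of squared length $\sigma M$. The likelihood ratio has second moment $e^{\mu^2\sigma M}$. By Lemma~\ref{lem:palm}, the probability that $\dist(z_{\hat u}(\hat x),\cG)>\delta\sqrt N/2$ is therefore at most $2e^{C\sigma N-c\delta^2N}$. Take $\sigma$ small.
\end{proof}

\section{Parisi description of a single wave}\label{cavity}

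\subsection{Positive temperature}

Let $\beta\ge1$ be an integer, and consider the Gibbs measure proportional to $e^{-\beta H(x)}dx$. The following estimates are proved in Appendix~\ref{app:gibbs}.

\begin{lemma}\label{lem:gibbs}
Fix $\delta>0$ and $\epsilon\in(0,1/2)$, and let $n=\lfloor\epsilon M\rfloor$. On $\Omega$, for large $N$, each of the following fails with Gibbs probability at most $e^{-N^{0.9}}$.
\begin{enumerate}
\item[(i)] $H(x)\le\min H+CN\beta^{-1}\log(2\beta)$. In particular $|x|^2\le CN$.
\item[(ii)] For a given $x'$ with $|x'|^2\le CN$, we have $|(x-x')\cdot\nabla H(x)-N/\beta|\le\delta N$.
\item[(iii)] For a given family of $\binom Mn$ orthogonal projections $P$ of rank at most $2n$, we have $\max_P|P\nabla H(x)|^2\le C\epsilon^{1/3}N/\beta$.
\end{enumerate}
\end{lemma}

We apply the usual perturbation. Multiply the Gibbs density by $\exp(N^{1/3}\sum_{p\ge1}2^{-p}c_pg_p(x))$, where $c_p\in[1,2]$ and the $g_p$ are independent centred Gaussian fields with covariances $e^{-p\tau(x,x')}$. Independent samples $x^1,x^2,\dots$ from the resulting measure are called replicas. By the Markov and Jensen inequalities, with high probability the perturbation multiplies the probability of a given event by at most $e^{CN^{2/3}}$. So replicas satisfy Lemma~\ref{lem:gibbs} with high probability. In particular $\tau(x^1,x^2)\le\bar\tau$, with $\bar\tau$ independent of $\beta$.

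We use three standard facts \cite{Pan13,PanBook,BS98}.
\begin{enumerate}
\item[(F1)] If the log-partition function has fluctuations $O(\sqrt N)$, the $c_p$ can be chosen so that every limit of the Gram array $(e^{-\tau(x^i,x^j)})$ satisfies the Ghirlanda--Guerra identities.
\item[(F2)] Such an array is ultrametric. Its law is determined by, and continuous in, the law $\pi$ of $\tau(x^1,x^2)$. For finitely supported $\pi$ it is generated by a Ruelle cascade. We call it the cascade with parameter $\pi$ in all cases.
\item[(F3)] Reweighting a Ruelle cascade by a bounded positive function of independent marks on its tree preserves the law of the array. The marks at each level are tilted by the exponential of the increment of the Parisi recursion, multiplied by the parameter of that level.
\end{enumerate}

For Gaussian marks, (F3) has the following diffusion form \cite{AC15,AJ19}. Given $\pi$ on $[0,\bar\tau]$, put
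\[
w(t)=\beta\,\pi((t,\infty)),\qquad\chi(t)=\int_0^tw .
\]
Let $R$ have the law of $R_a$, and solve
\begin{equation}\label{PDE}
\partial_t\Phi=\tfrac12\big(\Phi''+w(t)\Phi'^2\big),\qquad\Phi(0,x)=-R\cos x .
\end{equation}
Its zero-temperature form appears in \cite{LF24}. Let $\mathsf B$ be a Brownian motion, let $X_{\bar\tau}$ be uniform on $[0,2\pi]$, and let $t$ run \emph{down} to $0$:
\begin{equation}\label{SDE}
X_t=X_{\bar\tau}+\int_t^{\bar\tau}w(t')G_{t'}\,dt'+\mathsf B_{\bar\tau-t},\qquad G_t=\Phi'(t,X_t),\quad Y_t=\Phi''(t,X_t).
\end{equation}
Then $G_t$ is a martingale, with $dG=Y\,d\mathsf B$ and $|G_t|\le R$. Put $h=X_0$ and $z=(T,G)=R(\cos h,\sin h)$.

Take two copies that coincide for $t\ge\tau$ and then evolve independently. We write $\mathsf E_\tau$ for expectation over
\[
z=z^1,\qquad s=h^2-h^1,\qquad v=G^2-G^1,
\]
and $\|\cdot\|_2$ for the corresponding $L^2$ norm. Superscripts on $z,h,G,X$ label the copies. For two replicas we similarly put $y=x^2-x^1$, $s=K^Ty$ and $v=G(x^2)-G(x^1)$.

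\begin{proposition}\label{prop:cavity}
Along a subsequence of $N$, the following holds for every $\beta$. The array $(\tau(x^i,x^j))$ converges in law to a cascade with some parameter $\pi_\beta$. For continuous $f$ of polynomial growth,
\begin{equation}\label{emp}
\frac1M\sum_af(z_a(x^1),s_a,v_a)-\mathsf E_{\tau(x^1,x^2)}f(z,s,v)\longrightarrow0\quad\text{in probability.}
\end{equation}
\end{proposition}

\begin{proof}
Removing wave $a$ changes the log-partition function by at most $\beta R_a$. The Efron--Stein inequality and Gaussian concentration therefore give the hypothesis of (F1). Apply (F1) to the system without waves $1$ and $2$, and extract a subsequence along which its arrays converge for every $\beta$.

Restoring the two waves reweights the measure by $e^{-\beta(R_1\cos h_1+R_2\cos h_2)}$. The fields $h_1,h_2$ are independent. Each has a uniform phase and Gaussian increments of variance $2\tau(x,x')$. Truncate the amplitudes and approximate the reciprocal of the normalisation by polynomials. This shows that the joint law of the new array and the two fields is a continuous functional of the law of the old array.

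By (F2) and (F3), the limiting array is unchanged, and given the array the two fields are independent branching versions of \eqref{SDE}. This holds first for finitely supported $\pi$, and then for all $\pi$ by continuity. By exchangeability of the waves, the difference in \eqref{emp} has vanishing second moment when $f$ is bounded. On $\{\tau(x^1,x^2)\le\bar\tau\}$ the same reweighting bounds all moments of $s_a$, which gives the general case.
\end{proof}

Let $\cS_\beta$ be the support of $\pi_\beta$, and put $a(t)=\alpha\E Y_t$.

\begin{lemma}\label{lem:eq}
We have $\chi(\bar\tau)=1$. For every $\tau\in\cS_\beta$,
\begin{equation}\label{eqs}
\alpha\mathsf E_\tau[sv]=2\tau-\frac2\beta,\qquad a(\tau)=1-\frac1{\chi(\tau)},\qquad\|s\|_2^2\le C\tau,\qquad\chi(\tau)\ge c .
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla H(x^2)-\nabla H(x^1)=y-Kv$. Lemma~\ref{lem:gibbs}(ii) gives $|y|^2-s\cdot v=2N/\beta+o(N)$. Also $|s|\le\|K\||y|$. With \eqref{emp}, these give the first and third claims in \eqref{eqs}.

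The martingale $\E[h\mid R,X_t]$ has differential $(1+\chi Y)\,d\mathsf B$. Hence the function
\[
F(\tau):=\frac\alpha2\mathsf E_\tau[sv]-\tau+\frac1\beta=\frac1\beta+\int_0^\tau\big(a+\alpha\chi\,\E Y_t^2-1\big)\,dt
\]
vanishes on $\cS_\beta$. It\^o's formula gives $a'=\alpha w\,\E Y_t^2$, so $(\chi(a-1))'=wF'$. Integrating,
\[
1+\chi(\tau)(a(\tau)-1)=1+\beta\int\big[F(\tau\wedge\tau')-F(0)\big]\pi_\beta(d\tau')=w(\tau)F(\tau).
\]
This proves the second claim. At $\bar\tau$ we have $w=0$, and $a=0$ by periodicity, so $\chi(\bar\tau)=1$. Finally $a(\tau)\ge a(0)\ge-\alpha\E R$, which bounds $\chi(\tau)$ from below.
\end{proof}

It follows that $w(t)\le1/t$ and $c/\beta\le\min\cS_\beta\le1/\beta$.

\subsection{Zero temperature}

We record some properties of \eqref{PDE}--\eqref{SDE}. The function $\Phi$ is even and $2\pi$-periodic. The maximum principle gives $\Phi''\ge-1/\chi(t)$. Let $p_t$ be the density of $X_t$ modulo $2\pi$, given $R$, relative to the uniform law. By the Feynman--Kac formula,
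\begin{equation}\label{FK}
p_t(x)=\E\exp\Big(-\int_t^{\bar\tau}w(t')\Phi''(t',\tilde X_{t'})\,dt'\Big)\le\frac1{\chi(t)} .
\end{equation}
Here $\tilde X$ starts from $x$ at time $t$ and runs upwards, with drift $-w\Phi'$ and unit noise.

For $\varkappa>0$ let
\[
\Psi_\varkappa(x)=\max_{h'}\Big[-R\cos h'-\frac{(h'-x)^2}{2\varkappa}\Big].
\]
It\^o's formula gives
\begin{equation}\label{ito}
\Phi(0,X_0)-\Phi(t,X_t)=\int_0^tG\,d\mathsf B+\frac12\int_0^twG^2 .
\end{equation}
If the drift $wG$ is replaced by $wg$ with a constant $g$, the left side has mean at most $\frac12g^2\int_0^tw$. These two facts and Jensen's inequality give
\begin{equation}\label{HL}
|\Phi(t,x)-\Psi_{\chi(t)}(x)|\le R\sqrt t .
\end{equation}
They also show that, given $X_t=x$, the point $h$ minus the remaining Brownian increment attains the maximum in $\Psi_{\chi(t)}(x)$ up to a mean error $2R\sqrt t$.

Let $\beta\to\infty$ along a subsequence on which the concave functions $\chi$ converge on $(0,\infty)$. From now on $\chi$ and $w=\chi'$ denote the limits, and the earlier objects carry a subscript $\beta$ when needed. Put
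\[
\chi_0=\chi(0+)\in[c,1],\qquad\theta=1/\chi_0,\qquad\Lambda(t)=\chi(t)-\chi_0 .
\]
Let $\cS$ be the support of $-dw$ in $(0,\infty)$. Each of its points is a limit of points of $\cS_\beta$.

Away from $t=0$ the coefficients are bounded uniformly in $\beta$. By parabolic regularity we may assume that $\Phi$, its first two derivatives and the process $X$ converge there. By \eqref{HL}, the limits solve \eqref{PDE}--\eqref{SDE} with initial condition $\Psi:=\Psi_{\chi_0}$.

By \eqref{FK}, $X_0$ has a density $p_0\le\theta$. So the maximiser in $\Psi(X_0)$ is almost surely unique, and by the remark after \eqref{HL} it is the limit of $h$. We again call it $h$. It satisfies
\[
h=X_0+\chi_0G,\qquad G=\Psi'(X_0)=\lim_{t\downarrow0}G_t,\qquad Y_0:=\Psi''(X_0)=\frac{\theta T}\kappa,\qquad\kappa:=\theta-T .
\]
The laws of $(z,s,v)$ converge, with all moments, when the branching times converge to a positive limit. Thus \eqref{eqs} holds on $\cS$, with $1/\beta$ replaced by $0$.

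The maximisation is solved in Appendix~\ref{app:one}. For $R>\theta$, the derivative $\Psi'$ jumps upwards at $x=0$, where two wells are degenerate. The \emph{cusp} is the point $R=\theta$, $x=0$, where $\kappa=0$. The law of $z$ is
\begin{equation}\label{nu}
\nu(dz)=p_0(X_0)\,\frac\kappa\theta\,\mathbf 1_{\cD}(z)\,\gamma(dz),\qquad\cD=\{R|\sin h|\le\theta|h|,\ 0<|h|\le\pi\}.
\end{equation}
On $\cD$ we have $|G|\le\theta|h|\le C\sqrt\kappa$. Consequently
\begin{equation}\label{tail}
\nu(\kappa\le x)\le Cx^{5/2},\qquad\text{and}\qquad 1/\kappa,\ Y_0\in L^p\ \text{ for all }p<5/2 .
\end{equation}

Finally, the empirical law of $(z_a(x^*))$ converges to $\nu$ in probability. Indeed, by Lemmas~\ref{lem:palm}, \ref{lem:transfer} and~\ref{lem:gibbs}(i), the empirical averages of a Lipschitz function at $x^*$ and at a replica differ by an amount that vanishes as $\beta\to\infty$. The claim then follows from \eqref{emp}.

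\section{Random matrix estimates}\label{rmt}

\subsection{The limiting spectrum}

For a real diagonal matrix $D$ and $\im\lambda>0$, put
\[
B(K,D)=D+DK^T(1-\lambda-KDK^T)^{-1}KD .
\]

\begin{lemma}\label{lem:MP}
The spectral measure of $\cH_{z(x^*)}$ converges in probability to a measure $\rho$ on $[0,\infty)$. Its transform $m(\lambda)=\int(\lambda'-\lambda)^{-1}\rho(d\lambda')$ satisfies
\begin{equation}\label{MP}
\Upsilon(1/m(\lambda))=-\lambda,\qquad\Upsilon(\vartheta):=\vartheta-1+\alpha\int\frac{T\vartheta}{\vartheta-T}\,d\nu .
\end{equation}
For $D=T\mathbf 1_{|T|\le L}$ at $x^*$, the spectral measure of $I-KDK^T$ also converges. If $m_D$ is the transform of the limit, then $N^{-1}\Tr B(K,D)\to1-\lambda-1/m_D(\lambda)$.
\end{lemma}

\begin{proof}
Suppose first that $D$ is deterministic and bounded, with a convergent empirical law. The statements about spectral measures are then the Marchenko--Pastur theorem \cite{MP67,SB95}. Append an independent row $g^T$ to $K$. The new diagonal entry of the resolvent is $(1-\lambda-g^TBg)^{-1}$, and by orthogonal invariance it converges to $m_D$. Since $g^TBg-N^{-1}\Tr B\to0$, the statement about $B$ follows.

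On $\{\|K\|\le C\}$ these normalised traces are $O(N^{-1/2})$-Lipschitz in $K$ for the Frobenius norm. Deviations of order one within that set thus have probability $e^{-cN^2}$. By \eqref{Q}, on $\Omega$ the law of $(K,z(x^*))$ is at most $C^N$ times a product law. So the conclusions hold at $x^*$. The truncation is removed by the rank inequality.
\end{proof}

Let $\chi_H=\int\lambda^{-1}d\rho$. As $\lambda$ runs over $(-\infty,0)$, the point $\vartheta=1/m(\lambda)$ runs over $(1/\chi_H,\infty)$. The imaginary part of \eqref{MP} and Fatou's lemma give $\alpha\int T^2(\vartheta-T)^{-2}d\nu\le1$ on this interval. Integrating over $\vartheta$ shows that the interval carries no mass of $T$. Hence
\begin{equation}\label{branch}
T\le1/\chi_H\ \ \nu\text{-a.s.},\qquad\Upsilon>0\text{ on }(1/\chi_H,\infty),\qquad\Upsilon(1/\chi_H)=0\ \text{ if }\chi_H<\infty .
\end{equation}

\subsection{Sparse sets of waves}

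In this subsection assume $\chi_H<\infty$. For $\epsilon,\eta\in(0,1)$ put $n=\lfloor\epsilon M\rfloor$, $L=\log(1/\epsilon)$ and
\[
\delta=|m(i\eta)-\chi_H|+L^5\Big(\sqrt{\epsilon\,(1+\eta^{-1}\im m(i\eta))}+\epsilon/\eta\Big).
\]
We assume that $\epsilon$ and $\delta$ are below a small constant. For a set $S$ of waves let $A_S=(1-i\eta-K_{S^c}T_{S^c}K_{S^c}^T)^{-1}$.

\begin{lemma}\label{lem:RIP}
With high probability the following holds at $z=z(x^*)$. At most $n/4$ waves have $|T_a|>L$. For every set $S$ of $n$ waves containing them,
\[
\|K_S^TA_SK_S-\chi_HI\|\le\delta .
\]
\end{lemma}

\begin{proof}
The difficulty is that $T$ depends on $K$. Fix $S$, let $V$ be the span of $(k_a)_{a\in S}$, and let $P$ be the projection onto $V^\perp$. The constraint in \eqref{Q} for $K$ implies the one for $PK$. When it holds, Fischer's inequality gives $\det\cH\le\det\cH|_{V^\perp}\det\cH|_V$. On $\Omega$ we have $\det\cH|_V\le(\|\cH\|_F^2/n)^{n/2}\le(C/\epsilon)^n$. Therefore
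\begin{equation}\label{dom}
Q_K\le(C/\epsilon)^n\,Q_{PK}\qquad\text{on }\Omega .
\end{equation}

Write $K_S=O\Sigma^{1/2}$ with $\Sigma=K_S^TK_S$, and put $Z=K_{S^c}^TO$. The Schur complement formula gives
\[
K_S^TA_SK_S=\Sigma^{1/2}\,(1-i\eta-Z^TB_SZ)^{-1}\,\Sigma^{1/2},\qquad B_S=B(PK_{S^c},T_{S^c}),
\]
with $\lambda=i\eta$. If $z$ is drawn from $Q_{PK}$, then $Z$ has independent $N(0,1/N)$ entries and is independent of $B_S$. The Hanson--Wright inequality and a net of the unit sphere \cite{Ver18} then give
\[
\big\|Z^TB_SZ-N^{-1}\Tr B_S\big\|\le CN^{-1}\big(L\sqrt n\,\|B_S\|_F+L^2n\,\|B_S\|\big)
\]
outside probability $e^{-nL^2}$. Since $\binom Mn(C/\epsilon)^n\le e^{CnL}$, \eqref{dom} shows that this holds at $x^*$ for all $S$ with high probability. A similar union bound gives $\|\Sigma-I\|\le CL\sqrt\epsilon$ for all $S$.

The first claim of the lemma follows from $|T_a|\le R_a$. Suppose that $S$ contains these waves. Padded with zeros, $B_S$ differs from $B(K,T\mathbf 1_{|T|\le L})$ by a matrix of rank $O(n)$, and both have norm at most $CL^2/\eta$. Also $|m_D-m|\le C\epsilon/\eta$. Lemma~\ref{lem:MP} now gives
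\[
\frac{\Tr B_S}N=1-i\eta-\frac1{m(i\eta)}+O\Big(\frac{L^2\epsilon}\eta\Big),\qquad\frac{\|B_S\|_F^2}N\le CL^4\Big(1+\frac{\im m(i\eta)}\eta+\frac\epsilon{\eta^2}\Big).
\]
Substituting these bounds proves the lemma.
\end{proof}

The next inequality is the constraint that this lemma imposes on the Parisi diffusion. It takes the place of a variational principle.

\begin{proposition}\label{prop:rigid}
Let $\beta$ be large, depending on $\epsilon$, and let $\tau\in\cS_\beta$. Let $S$ be an event determined by $(z,s,v)$, of probability at most $\epsilon/2$. Then
\begin{equation}\label{rigid}
\|(s-\chi_Hv)\mathbf 1_S\|_2\le C\delta\sqrt\tau+C\sqrt{\delta/\eta}\,\Big((\eta+o_\beta(1))\sqrt\tau+\|(v-Ts)\mathbf 1_{S^c}\|_2+\epsilon^{1/6}\beta^{-1/2}\Big).
\end{equation}
At zero temperature the same holds for $\tau\in\cS$, without the two terms involving $\beta$.
\end{proposition}

\begin{proof}
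Let $\cG$ be the set of $z$ satisfying Lemma~\ref{lem:RIP}. With high probability $Q_K(\cG)\ge1/2$. Take replicas $x^1,x^2$ and $j$ further replicas. Since $\min\cS_\beta\le1/\beta$, the cascade structure shows that one of the further replicas, say $x^0$, has $\tau(x^0,x^1)\le2/\beta$, with probability tending to one as $N\to\infty$ and then $j\to\infty$.

Use Lemma~\ref{lem:transfer} to choose $z'\in\cG$ close to $z(x^0)$, depending only on $x^0$ and the disorder. Then $|z'-z(x^1)|\le\sigma_\beta\sqrt N$, where $\sigma_\beta\to0$. Below, $A_S$ is formed from $T'$. Let $P_S$ project onto the span of the real and imaginary parts of the columns of $A_SK_S$. For each of the further replicas this family is independent of $x^1,x^2$, so Lemma~\ref{lem:gibbs}(iii) applies to it.

Every neighbourhood of $\tau$ has positive $\pi_\beta$-mass. We can therefore choose a sequence of realisations with all these properties, along which $\tau(x^1,x^2)\to\tau$ and \eqref{emp} holds. By approximation we may assume that the event $S$ has a null boundary. Collect the waves that lie in this event, those with $|T_a'|>L$, and those with $|T'_a-T_a(x^1)|>\sqrt{\sigma_\beta}$. Complete them to a set of $n$ waves, which we also call $S$.

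Put $\xi=\nabla H(x^2)-\nabla H(x^1)=y-Kv$. Rearranging this identity gives
\[
s_S=K_S^TA_SK_S\,v_S+K_S^TA_S\big[K_{S^c}(v-T's)_{S^c}+\xi-i\eta y\big].
\]
By the resolvent identity and Lemma~\ref{lem:RIP}, $\|A_SK_S\|^2=\eta^{-1}\|\im K_S^TA_SK_S\|\le\delta/\eta$. Hence
\[
|s_S-\chi_Hv_S|\le\delta|v_S|+\sqrt{\delta/\eta}\,\big(C|(v-Ts)_{S^c}|+C\sqrt{\sigma_\beta}\,|s|+|P_S\xi|+\eta|y|\big).
\]
Use $\chi_H|v_S|\le|s|+|s_S-\chi_Hv_S|$ and $|s|\le C|y|$, divide by $\sqrt M$, and let $N\to\infty$. This gives \eqref{rigid}. The last claim follows by letting $\beta\to\infty$.
\end{proof}

\section{Infinitely many levels}\label{levels}

\begin{proposition}\label{prop:acc}
The set $\cS$ accumulates at $0$.
\end{proposition}

\begin{proof}
Suppose not. Then $w$ is bounded, so for each $R$ the density $p_0$ is continuous and positive. By \eqref{nu} and \eqref{branch}, $\chi_H\le\chi_0<\infty$. We evaluate $\Upsilon(\theta)=\theta-1+\alpha\E Y_0$ in two ways.

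\emph{Step 1: a level tending to zero.} Let $R\in[2\theta,3\theta]$, and denote by $\pm h_*$ the maximisers in $\Psi(0)$. Because the drift is bounded, two copies branching at a small $\tau$ end on opposite sides of $0$ with probability at least $c\sqrt\tau$. So $\|s\|_2^2\ge c\sqrt\tau$, which is incompatible with $\|s\|_2^2\le C\tau$. Hence there is $t_0>0$ such that no point of $(0,t_0]$ is a limit point of the sets $\cS_\beta$.

It follows that $\tau_\beta:=\max(\cS_\beta\cap[0,t_0])$ tends to $0$, and that $w_\beta$ is constant and uniformly bounded on $[\tau_\beta,t_0]$. Therefore $\chi_\beta(\tau_\beta)\to\chi_0$. For each $R$, the density of $X_{\tau_\beta}$ converges uniformly to $p_0$, and $\Phi_\beta(\tau_\beta,\cdot)\to\Psi$ uniformly by \eqref{HL}.

\emph{Step 2: $\Upsilon(\theta)<0$.} The functions $\Phi_\beta''(\tau_\beta,\cdot)$ are bounded below and have mean zero. They converge as measures to the distributional derivative of $\Psi'$, which has an atom at $0$ when $R>\theta$. The second identity in \eqref{eqs} gives
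\[
1-\theta=\alpha\E Y_0+\frac\alpha{2\pi}\E\big[p_0(0)\,(\Psi'(0+)-\Psi'(0-))\big].
\]
The last term is positive because $R$ is unbounded. Thus $\Upsilon(\theta)<0$.

\emph{Step 3: $\Upsilon(\theta)=0$.} Work at inverse temperature $\beta$, with $\tau=\tau_\beta$ and $R\in[2\theta,3\theta]$. Since $w_\beta(t)\le1/t$, Lemma~\ref{lem:grad} with $\ell=\tau/2$ gives $|\Phi_\beta''(\tau,\cdot)|\le C/\tau$. If $|X_\tau|\le c\tau$ with $c$ small, the conditional mean $\Phi'_\beta(\tau,X_\tau)$ of $G$ is therefore small. By the remark after \eqref{HL}, $h$ is close to $\pm h_*$ with probability $1-o(1)$. So each sign has probability at least $1/3$.

Consequently, with probability at least $c\tau$ the two copies choose opposite wells. In that case $s=\pm2h_*+o(1)$ and $v=\theta s+o(1)$.

Apply \eqref{rigid} to $S=\{|s|\ge\tau^{1/4}\}\cup\{R>L\}$, whose probability is at most $C\sqrt\tau+\epsilon/4$. The left side is at least $(c|1-\chi_H\theta|-o(1))\sqrt\tau$. Outside $S$ we have $|v-Ts|\le L\tau^{1/4}|s|$. Also $1/\beta\le C\tau$. Letting $\beta\to\infty$ gives
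\[
c\,|1-\chi_H\theta|\le C\delta+C\sqrt{\delta/\eta}\,(\eta+\epsilon^{1/6}).
\]
Let $\epsilon\to0$ and then $\eta\to0$. Since $m(i\eta)\to\chi_H$, we obtain $\chi_H=1/\theta$. By \eqref{branch}, $\Upsilon(\theta)=0$, which contradicts Step 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rsb}]
For large $\beta$, the measure $\pi_\beta$ charges a given neighbourhood of each $\tau_k$. In the cascade, $n^\ell$ replicas then realise the prescribed distances, within $\delta$, with positive probability. By Lemma~\ref{lem:gibbs}(i), their values of $\mathcal V$ are within $\delta N/2$ of the minimum if $\beta$ is large.

Consider the minimum of $\max_{\mathbf i}\mathcal V(x_{\mathbf i})-\min\mathcal V$ over all families with these distances. Removing wave $a$ changes it by at most $CR_a$, so its variance is $O(N)$. It is at most $\delta N/2$ with probability bounded away from zero. Hence it is at most $\delta N$ with high probability.
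\end{proof}

\section{The edge of the spectrum}\label{edge}

In this section everything is at zero temperature. Put
\[
\varrho=\alpha\int\frac{T^2}{\kappa^2}\,d\nu=\alpha\theta^{-2}\,\E Y_0^2 .
\]
For two copies branching at $\tau$, write
\[
\Xi:=X_0^2-X_0^1=s-\chi_0v=b+e .
\]
Here $b\sim N(0,2\tau)$ is the difference of the Brownian increments, and $e=\int_0^\tau w\,(G^2_t-G^1_t)\,dt$. By the martingale property, $\|e\|_2\le\Lambda(\tau)\|v\|_2$. With \eqref{eqs} this gives, for small $\tau\in\cS$,
\begin{equation}\label{ve}
\|v\|_2\le C\sqrt\tau,\qquad\|e\|_2\le C\Lambda(\tau)\sqrt\tau .
\end{equation}

\subsection{Identification of the susceptibilities}

\begin{lemma}\label{lem:id}
We have $\chi_H=\chi_0$, $\varrho\le1$ and $\int\lambda^{-2}d\rho=\theta^{-2}(1-\varrho)^{-1}$. As $\tau\to0$ in $\cS$,
\begin{equation}\label{var}
\frac\alpha{2\tau}\|v\|_2^2\to\theta^2,\qquad\frac\alpha{2\tau}\|Y_0b\|_2^2\to\varrho\,\theta^2 .
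\end{equation}
\end{lemma}

\begin{proof}
By martingale convergence and \eqref{tail}, $\E[Y_0\mid R,X_\tau]\to Y_0$ in $L^{2.4}$. As $b$ is independent of $(R,X_\tau)$, the second limit in \eqref{var} follows. Likewise $\E[Y_0b^2]/2\tau\to\E Y_0$.

The function $\Psi'$ is almost surely differentiable at $X_0$. By \eqref{ve}, $(v-Y_0b)/\sqrt\tau$ therefore tends to zero in probability, and it is bounded in $L^2$. So $\E[vb]/2\tau\to\E Y_0$. On the other hand, $\alpha\E[vb]=2\int_0^\tau a$. The function $a$ is monotone, and $a(0+)=1-\theta$ by \eqref{eqs}. Thus $\alpha\E Y_0=1-\theta$, that is, $\Upsilon(\theta)=0$.

Inserting $s=b+e+\chi_0v$ in $\alpha\E[sv]=2\tau$ gives the first limit in \eqref{var}. Fatou's lemma then gives $\varrho\le1$. For $x\ge0$,
\begin{equation}\label{exp}
\Upsilon(\theta+x)=(1-\varrho)x+\alpha x^2\int\frac{T^2\,d\nu}{\kappa^2(\kappa+x)} .
\end{equation}
This is positive for $x>0$, so \eqref{branch} forces $1/\chi_H=\theta$. Differentiating \eqref{MP} as $\lambda\uparrow0$ gives the formula for $\int\lambda^{-2}d\rho$.
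\end{proof}

So case (a) of Theorem~\ref{thm:edge} is exactly the case $\varrho<1$. By \eqref{var}, a fraction $1-\varrho$ of $\|v\|_2^2$ then comes from rare waves that respond nonlinearly.

\subsection{The weight of small rearrangements}

\begin{proposition}\label{prop:Lambda}
If $\varrho<1$, then $\Lambda(t)\le t^{0.35}$ for all small $t$.
\end{proposition}

\begin{proof}
The function $\Lambda$ is linear on each gap of $\cS$, and $t^{0.35}$ is concave. So it suffices to treat $\tau\in\cS$. Suppose that $\Lambda:=\Lambda(\tau)>\tau^{0.35}$ along a sequence $\tau\to0$ in $\cS$. Note that $\Lambda\to0$ and $\tau\le\Lambda^{2.857}$. Put $\epsilon=\Lambda^{2.02}$, $\eta=\sqrt\epsilon$, $L=\log(1/\epsilon)$ and
\[
S=\{R>L\}\cup\{\kappa\le\Lambda^{0.81}\}\cup\{|s|\ge\Lambda^{0.01}\sqrt\kappa\}.
\]
By \eqref{tail} and \eqref{eqs}, its probability is at most $e^{-\mu^2L^2/2}+C\Lambda^{2.025}+C\tau\Lambda^{-0.83}=o(\epsilon)$. We bound $\|\Xi\mathbf 1_S\|_2$ from above and from below.

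\emph{Step 1: the upper bound.} We have $v=T\sin s-G(1-\cos s)$ and $|G|\le C\sqrt\kappa$. Outside $S$ this gives
\[
|v-Ts|\le CL\sqrt\kappa\,s^2\le CL\Lambda^{0.01}\kappa|s| .
\]
Thus $\theta\Xi=\kappa s-(v-Ts)=(1+o(1))\kappa s$ there, and
\[
|v-Ts|\le CL\min\big(\Lambda^{0.01}|\Xi|,\ \kappa^{-3/2}\Xi^2\big)\le CL\big(\Lambda^{0.01}|e|+\Lambda^{-0.405}\,b^2/\kappa\big).
\]
By H\"older's inequality and \eqref{tail}, $\|b^2/\kappa\|_2\le C\tau$. With \eqref{ve} we obtain $\|(v-Ts)\mathbf 1_{S^c}\|_2\le CL\Lambda^{1.01}\sqrt\tau$.

Since $\int\lambda^{-2}d\rho<\infty$, we have $|m(i\eta)-\chi_H|\le C\eta$, so $\delta\le CL^5\sqrt\epsilon$. Proposition~\ref{prop:rigid}, with $\chi_H=\chi_0$, gives
\begin{equation}\label{up}
\|\Xi\mathbf 1_S\|_2\le CL^6\Lambda^{1.01}\sqrt\tau .
\end{equation}

\emph{Step 2: $S$ carries a positive fraction of $v$.} Outside $S$ we have $Ts=(1+o(1))Y_0(b+e)$ and $|Y_0|\le C\Lambda^{-0.81}$. Hence $\|v\mathbf 1_{S^c}\|_2\le\|Y_0b\|_2+o(\sqrt\tau)$. By \eqref{var} and $\varrho<1$,
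\begin{equation}\label{mass}
\|v\mathbf 1_S\|_2^2\ge c\tau .
\end{equation}

\emph{Step 3: the drift repels $X_0$ from $0$.} Choose $t_1$ with $\Lambda(t_1)=\Lambda/2$. By concavity, $w\ge w_1:=\Lambda/2\tau$ on $(0,t_1)$. By \eqref{ito} and the exponential martingale of $-w_1\int G\,d\mathsf B$,
\[
\E\exp\big(-w_1[\Psi(X_0)-\Phi(t_1,X_{t_1})]\big)\le1 .
\]
Comparison with constant $g$, as in \eqref{HL}, and the bound $\Psi''\ge-\theta$ give $\Phi(t_1,\cdot)\ge\Psi_{\chi_0+\Lambda/2}-\theta\tau/2$. Each $\Psi_\varkappa$ is minimal at $0$. So, outside probability $\tau^2$,
\begin{equation}\label{repel}
\Psi(X_0)\ge\Psi_{\chi_0+\Lambda/2}(0)-C\tau\log(1/\tau)/\Lambda .
\end{equation}

Call the pair \emph{steep} if $0<|\Xi|\le c_0\Lambda|v|$, where $c_0$ is a small constant. Put $r=R/\theta$ and $\Delta^2=\min(1,(r-1)_++\Lambda)$. By Lemma~\ref{lem:steep}, a steep pair satisfies, modulo $2\pi$,
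\[
r\ge1-Cc_0\Lambda,\qquad|v|\le C\Delta,\qquad|X_0|\le Cc_0\Lambda\Delta,\qquad\Psi(X_0)-\Psi(0)\le Cc_0\Lambda\Delta^2 .
\]
For such $r$, \eqref{dPsi} gives $\Psi_{\chi_0+\Lambda/2}(0)-\Psi(0)\ge c\Lambda\Delta^2$, with $c$ independent of the small constant $c_0$.

A steep pair satisfying \eqref{repel} therefore has $\Delta^2\le\Delta_0^2:=C\tau\log(1/\tau)/\Lambda^2=o(1)$. It has $|r-1|\le C\Delta_0^2$ and $|X_0|\le C\Lambda\Delta_0$. The densities of $R$ and $X_0$ are bounded, and so is $v$. Hence
\[
\E[v^2;\text{steep}]\le C\tau^2+C\Lambda\Delta_0^5\le C\tau^{1.1}\log^{5/2}(1/\tau)=o(\tau).
\]
With \eqref{mass} this gives $\|\Xi\mathbf 1_S\|_2\ge c\Lambda\sqrt\tau$, contradicting \eqref{up}.
\end{proof}

\subsection{The density at the cusp}

\begin{proposition}\label{prop:cusp}
If $\varrho<1$, there is $A_\nu\in(0,\infty)$ such that $\nu(\kappa\le\lambda)\sim A_\nu\lambda^{5/2}$ as $\lambda\downarrow0$.
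\end{proposition}

\begin{proof}
By Appendix~\ref{app:one}, $\kappa\le\lambda$ requires $|R-\theta|\le C\lambda$ and $|X_0|\le C\lambda^{3/2}$ modulo $2\pi$. For these $R$,
\[
|\Psi'(x)-\Psi'(x')|\le C\big(|x-x'|^{1/3}+\sqrt\lambda\big).
\]
Run two copies of \eqref{SDE} from $x$ and $x'$ at time $t$, with the same noise. Let $q$ be the mean absolute difference of their final values of $G$. By the martingale property, the mean distance between their endpoints is at most $|x-x'|+\Lambda(t)q$. Hence $q\le C((|x-x'|+\Lambda(t)q)^{1/3}+\sqrt\lambda)$. Since $\Lambda(t)\le Ct^{0.35}$, we get
\begin{equation}\label{mod}
|\Phi'(t,x)-\Phi'(t,x')|\le q\le C\big(|x-x'|^{1/3}+t^{1/6}+\sqrt\lambda\big).
\end{equation}

Also $w(t)\le\Lambda(t)/t\le Ct^{-0.65}$. For $t\ge t_\lambda:=\lambda^{3.2}$, Lemma~\ref{lem:grad} therefore applies with $\ell=\sqrt{t/2}$. It gives $\|\Phi''(t,\cdot)\|_\infty\le C(t^{-1/3}+\sqrt{\lambda/t})$, and so
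\begin{equation}\label{lip}
\int_{t_\lambda}^{t_0}w(t)\,\|\Phi''(t,\cdot)\|_\infty\,dt\le C\big(t_0^{1/60}+\lambda^{0.02}\big).
\end{equation}

At $R=\theta$ this holds with $\lambda=0$, so the drift has an integrable Lipschitz constant. The expectation in \eqref{FK} at $R=\theta$, $t=0$, $x=0$ is thus a well-defined number $p_*\in(0,\infty)$. As $\lambda\to0$ and $x\to0$, the paths $\tilde X$ started at $(t_\lambda,x)$ converge by Gronwall's inequality. The part of the exponent in \eqref{FK} coming from small times is controlled by \eqref{lip}. Hence $p_{t_\lambda}(x)\to p_*$, uniformly over the relevant $R$ and $x$.

It remains to pass from $t_\lambda$ to $0$. Outside probability $O(\lambda^{10})$, the Brownian displacement during this time is at most $\lambda^{1.55}$. While $X=O(\lambda^{3/2})$, \eqref{mod} and $\Phi'(t,0)=0$ bound the total drift by $C\Lambda(t_\lambda)\sqrt\lambda\le C\lambda^{1.62}$. So if either $X_0$ or $X_{t_\lambda}$ is $O(\lambda^{3/2})$, the two differ by $o(\lambda^{3/2})$.

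In the variables $((R-\theta)/\lambda,\,X_0/\lambda^{3/2})$, the set $\{\kappa\le\lambda\}$ converges to a bounded region with null boundary. We may therefore replace $p_0$ by $p_*$ in \eqref{nu}. Near the cusp, $\cD$ is given by $G^2\le3\theta\kappa(1+o(1))$. Thus
\[
\nu(\kappa\le\lambda)\sim p_*\gamma(\theta,0)\int_0^\lambda\frac\kappa\theta\,2\sqrt{3\theta\kappa}\,d\kappa=\frac45\sqrt{\frac3\theta}\;p_*\gamma(\theta,0)\,\lambda^{5/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:edge} and~\ref{thm:range}}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Convergence is Lemma~\ref{lem:MP}. For $\lambda>0$ write $m(-\lambda)=1/(\theta+x)$, so that $\lambda=\Upsilon(\theta+x)$.

(a) Here $\varrho<1$. By \eqref{exp} and Proposition~\ref{prop:cusp},
\[
\lambda=(1-\varrho)x+\big(\tfrac{5\pi}2\alpha\theta^2A_\nu+o(1)\big)x^{3/2}.
\]
Inverting this relation and using Lemma~\ref{lem:id} gives
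\[
\lambda^2\int\frac{\rho(d\lambda')}{\lambda'^2(\lambda'+\lambda)}=m(-\lambda)-\chi_H+\lambda\int\frac{\rho(d\lambda')}{\lambda'^2}\sim\frac{5\pi}2A\lambda^{3/2},\qquad A=\frac{\alpha A_\nu}{(1-\varrho)^{5/2}} .
\]
Karamata's Tauberian theorem \cite{BGT} says that, for a finite measure $U$ on $[0,\infty)$, the relation $\int(\lambda'+\lambda)^{-1}dU\sim\frac\pi2k\lambda^{-1/2}$ as $\lambda\downarrow0$ implies $U([0,\lambda])\sim k\lambda^{1/2}$. Hence $\int_0^\lambda\lambda'^{-2}d\rho\sim5A\lambda^{1/2}$. Integration by parts gives $\rho([0,\lambda])\sim A\lambda^{5/2}$.

(b) Here $\varrho=1$, and \eqref{exp} and \eqref{tail} give $\lambda\le Cx^{3/2}$. For small $\lambda$, therefore,
\[
\int\frac{\lambda\,\rho(d\lambda')}{\lambda'(\lambda'+\lambda)}=\chi_H-m(-\lambda)\ge c\lambda^{2/3}.
\]
This is impossible if $\rho([0,\lambda])=o(\lambda^{5/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
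Use $p_0\le\theta$ in \eqref{nu} and rescale $z$ by $\theta$. This gives
\[
\varrho\le\alpha\theta\,I\Big(\frac1{\mu\theta}\Big),\qquad I(\sigma)=\int_{\cD_1}\frac{T^2}{1-T}\,N(0,\sigma^2I)(dz),
\]
where $\cD_1$ is $\cD$ with $\theta=1$. On $\cD_1$ we have $|G|\le\pi\min(1,\sqrt{1-T})$. So $I$ is continuous and bounded, and $I(\sigma)\sim\sigma^2$ as $\sigma\to0$. Hence $I(\sigma)\le C_*\min(1,\sigma^2)$ for an absolute constant $C_*$.

Since $\theta\ge1$, we get $\varrho\le C_*\alpha/\mu^2$, and $\varrho\le(1+o(1))\alpha/\mu^2$ as $\mu\to\infty$, uniformly in $\alpha$. Finally, $\theta-1=-\alpha\E Y_0\le\alpha\theta$. For $\alpha\le1/2$ this gives $\theta\le2$ and $\varrho\le2C_*\alpha$. Thus $\varrho<1$ in all the stated ranges.
\end{proof}

\section{Conclusion}\label{conclusion}

At zero temperature the plane-wave landscape is a glass with infinitely many levels at every confinement, which confirms and strengthens the suggestion made in \cite{LBF22}. The cause is the same as for the annealed complexity: however stiff the well, a positive fraction of the waves is strong enough to be bistable. When $\chi_{\rm SG}$ is finite, the waves at the onset of bistability produce the quartic law.

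We have not excluded case (b) of Theorem~\ref{thm:edge} outside the range of Theorem~\ref{thm:range}. Doing so amounts to proving that the inequality $\varrho\le1$ is always strict, and would give the quartic law for all $\alpha$ and $\mu$. Convergence along the full sequence of dimensions also remains open here, as does the localisation of the soft modes.

\appendix

\section{Estimates for the Gibbs measure}\label{app:gibbs}

We prove Lemma~\ref{lem:gibbs}. Write $\langle\cdot\rangle$ for the unperturbed Gibbs average and put $\Gamma=I+K\,{\rm diag}(R_a)K^T$. On $\Omega$ we have $\nabla^2H\preceq\Gamma$, $\|\Gamma\|\le C\log N$ and $\Tr\Gamma^2\le CN$.

(i) We have $H\ge|x|^2/2-CN$ and $|\nabla H|\le|x|+C\sqrt N$. The ball of radius $\sqrt N/\beta$ about $x^*$ contributes at least $e^{-\beta\min H}(C\beta)^{-N}$ to the partition function. The set $\{H\ge\min H+rN\}$ contributes at most $e^{-\beta\min H-(\beta-1/2)rN+CN}$. Take $r=C\beta^{-1}\log(2\beta)$.

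(ii) Put $y=x-x'$. A change of variables gives $\langle e^{-\beta[H(x+ty)-H(x)]}\rangle=(1+t)^{-N}$. For $|y|^2\le CN$ we have $H(x+ty)-H(x)\le t\,y\cdot\nabla H+Ct^2N\log N$. Apply Markov's inequality with $t=\pm N^{-1/20}$.

(iii) Translation by $f$ similarly gives $\langle e^{-\beta f\cdot\nabla H}\rangle\le e^{\beta f^T\Gamma f/2}$. So $\zeta=\sqrt\beta\,\Gamma^{-1/2}\nabla H$ is sub-Gaussian with unit variance proxy. For such a vector and any matrix $U$, we have $|U\zeta|^2\le2\|U\|_F^2+3r\|U\|^2$ outside probability $e^{-r}$ \cite{HKZ12}. Apply this to $U=\Gamma^{1/2}\mathbf 1\{\Gamma>\epsilon^{-1/2}\}$ with $r=N^{0.95}$. Apply it also to each $U=P\,\Gamma^{1/2}\mathbf 1\{\Gamma\le\epsilon^{-1/2}\}$ with $r=CN\epsilon\log(1/\epsilon)$. Both bounds are at most $CN\sqrt\epsilon\log(1/\epsilon)$, and a union bound completes the proof.

\section{Estimates for a single wave}\label{app:one}

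Let $r=R/\theta$, and let $h_*(r)$ be the largest root in $[0,\pi)$ of $h=r\sin h$. Then $h_*(r)^2\asymp\min(1,(r-1)_+)$. For $x\in(0,\pi]$, reflection shows that the maximiser in $\Psi(x)$ lies in $[0,\pi]$. There $h-r\sin h$ is convex, so the maximiser is the unique solution in $(h_*,\pi]$ of
\[
x=h-r\sin h .
\]
Thus $\Psi$ is even and increasing on $[0,\pi]$, with $\Psi'=R\sin h$ and $dx/dh=\kappa/\theta$. This proves \eqref{nu}.

On $\cD$ we have $\kappa/\theta\ge1-h\cot h\ge h^2/3$ for $|h|\le\pi/2$, and $\kappa/\theta\ge1$ otherwise. Hence
\begin{equation}\label{kh}
dx/dh=\kappa/\theta\ge h^2/\pi^2,\qquad|G|\le\theta|h| .
\end{equation}
Near the cusp, $\kappa/\theta\approx1-r+h^2/2$ and $x\approx(1-r)h+h^3/6$, and the boundary of $\cD$ is $\kappa\sim\theta h^2/3\sim G^2/3\theta$. These facts give the properties used in Proposition~\ref{prop:cusp}. The envelope theorem gives
\begin{equation}\label{dPsi}
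\partial_\varkappa\Psi_\varkappa(0)=\frac{h_*(R\varkappa)^2}{2\varkappa^2}.
\end{equation}

\begin{lemma}\label{lem:steep}
Let $\iota>0$ be small and suppose that $0<|\Xi|\le\iota|v|$. Put $\Delta^2=\min(1,(r-1)_++\iota)$. Then $r\ge1-C\iota$ and $|v|\le C\Delta$. For both copies, modulo $2\pi$, we have $|X_0|\le C\iota\Delta$ and $\Psi(X_0)-\Psi(0)\le C\iota\Delta^2$.
\end{lemma}

\begin{proof}
Since $v$ is bounded and $s=\Xi+\chi_0v$, we have $|\Xi|\le C\iota$ and $|\Xi|\le C\iota|s|$. By \eqref{kh} it suffices to prove the bounds on $r$ and $X_0$, together with $|h|\le C\Delta$.

Suppose first that a multiple of $2\pi$, say $0$, lies between the two endpoints. Let $h=\max(|h^1|,|h^2|)$. Then $h-r\sin h\le|\Xi|\le C\iota h$. This gives $r\ge1-C\iota$ and $h\le C\Delta$, and then $|X_0|\le|\Xi|\le C\iota\Delta$.

Otherwise $\Xi/s$ is the average of $\kappa/\theta=1-r\cos h$ between $h^1$ and $h^2$. Again $r\ge1-C\iota$. By \eqref{kh}, both points are within $C\sqrt\iota$ of a multiple of $2\pi$. Hence $h_*\le C\sqrt\iota$, so $r\le1+C\iota$ and $|X_0|\le C\iota^{3/2}$.
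\end{proof}

\begin{lemma}\label{lem:grad}
Let $\ell^2<t$. Suppose that at all times in $[t-\ell^2,t]$ we have $|\Phi'(x)-\Phi'(x')|\le q$ for $|x-x'|\le\ell$, and $wq\ell\le C_1$. Then $\|\Phi''(t,\cdot)\|_\infty\le C_2q/\ell$, where $C_2$ depends only on $C_1$.
\end{lemma}

\begin{proof}
Start two copies of \eqref{SDE} at time $t$ from $x$ and $x+d$, with $0<d<\ell$, driven by opposite Brownian motions. Stop when their distance reaches $0$ or $\ell$, or after time $\ell^2$. Until then the distance is twice a Brownian motion plus a drift bounded by $C_1/\ell$. So it stops away from $0$ with probability at most $C_2d/\ell$. Optional stopping of the martingales $G_t$ gives $|\Phi'(t,x+d)-\Phi'(t,x)|\le C_2qd/\ell$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{F04} Y. V. Fyodorov, Phys. Rev. Lett. \textbf{92}, 240601 (2004).
\bibitem{FLD18} Y. V. Fyodorov and P. Le Doussal, J. Phys. A \textbf{51}, 474002 (2018).
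\bibitem{XZ22} H. Xu and Q. Zeng, ``Hessian spectrum at the global minimum of locally isotropic Gaussian random fields,'' arXiv:2210.15254.
\bibitem{LBF22} B. Lacroix-A-Chez-Toine, S. Belga Fedeli and Y. V. Fyodorov, ``Superposition of random plane waves in high spatial dimensions: random matrix approach to landscape complexity,'' arXiv:2202.03815.
\bibitem{LF24} B. Lacroix-A-Chez-Toine and Y. V. Fyodorov, ``Superposition of plane waves in high spatial dimensions: from landscape complexity to the deepest minimum value,'' arXiv:2411.09687.
\bibitem{LDB16} E. Lerner, G. D\"uring and E. Bouchbinder, Phys. Rev. Lett. \textbf{117}, 035501 (2016).
\bibitem{FPUZ15} S. Franz, G. Parisi, P. Urbani and F. Zamponi, Proc. Natl. Acad. Sci. USA \textbf{112}, 14539 (2015).
\bibitem{BGGS91} U. Buchenau, Y. M. Galperin, V. L. Gurevich and H. R. Schober, Phys. Rev. B \textbf{43}, 5039 (1991).
\bibitem{GC03} V. Gurarie and J. T. Chalker, Phys. Rev. B \textbf{68}, 134207 (2003).
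\bibitem{BLRUZ21} E. Bouchbinder, E. Lerner, C. Rainone, P. Urbani and F. Zamponi, Phys. Rev. B \textbf{103}, 174202 (2021).
\bibitem{FU21} G. Folena and P. Urbani, ``Marginal stability of soft anharmonic mean field spin glasses,'' arXiv:2106.16221.
\bibitem{PLD26} T. Pettinari, E. Lerner and G. D\"uring, ``From non-universal spectra at the RS-RSB transition to the universal $\omega^4$ regime inside the glassy phase,'' arXiv:2611.27564.
\bibitem{ACZ20} A. Auffinger, W.-K. Chen and Q. Zeng, Comm. Pure Appl. Math. \textbf{73}, 921 (2020).
\bibitem{OAI26} OpenAI, ``The free energy of the spherical random perceptron,'' preprint, github.com/openai/math (2026).
\bibitem{CM26} H.-B. Chen and J.-C. Mourrat, ``On Hamilton-Jacobi equations and perceptron models,'' arXiv:2611.20870.
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon} (AMS, 2001), Chapter 2.
\bibitem{BW14} F. Balabdaoui and J. A. Wellner, Bernoulli \textbf{20}, 231 (2014).
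\bibitem{ZZ26} X. Zhang and Q. Zhou, ``Chernoff's density is strongly log-concave,'' arXiv:2607.18619.
\bibitem{Pan13} D. Panchenko, Ann. of Math. \textbf{177}, 383 (2013).
\bibitem{PanBook} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model} (Springer, 2013), Chapters 2--4.
\bibitem{BS98} E. Bolthausen and A.-S. Sznitman, Comm. Math. Phys. \textbf{197}, 247 (1998).
\bibitem{AC15} A. Auffinger and W.-K. Chen, Comm. Math. Phys. \textbf{335}, 1429 (2015).
\bibitem{AJ19} A. Auffinger and A. Jagannath, J. Stat. Phys. \textbf{174}, 316 (2019).
\bibitem{MP67} V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. \textbf{1}, 457 (1967).
\bibitem{SB95} J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. \textbf{54}, 175 (1995).
\bibitem{Ver18} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation} (Cambridge University Press, 1987), Section 1.7.
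\bibitem{HKZ12} D. Hsu, S. M. Kakade and T. Zhang, Electron. Commun. Probab. \textbf{17}, no. 52 (2012).
\end{thebibliography}

\end{document}
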